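# Optimal exponents for logistic net sieves on Barron's class in two or more variables, with application to hazard functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how well neural nets with one hidden layer of $K$ logistic nodes approximate Barron's class on $[0,1]^d$, $d\ge2$. If the weights are unrestricted, the rate is $K^{-1/2-1/d}$ in every $L^p$-norm, $1\le p\le\infty$. This improves the rate $K^{-1/2-1/(2d)}$ of Makovoz. Our nets are obtained by analytic continuation along a curve through the frequencies of the target, and have output weights of size $e^{O(K)}$. We apply them to right censored data with $k\ge1$ covariates and conditionally independent censoring. For log-hazard functions in Barron's class with a known uniform bound, the complexity regularized maximum-likelihood estimator over truncated nets has mean integrated square error of order at most $n^{-1/2-1/(2k+4)}$, up to logarithmic factors. The exponent is minimax optimal for regular covariate and censoring distributions, and the estimator adapts to Fourier moments of any higher order.

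**Keywords:** adaptive estimation, Barron's class, neural nets, analytic continuation, structural risk minimization, hazard functions

## 1 Introduction

In this paper we find the optimal exponent for approximation and estimation by logistic nets under Barron's condition on the Fourier transform. Let $Q=[0,1]^d$ and $\Psi(u)=1/(1+e^{-u})$. We write $\mathcal N_K$ for the class of nets

$$g(z)=\sum_{j=1}^K c_j\Psi(\gamma_j\cdot z+b_j),\qquad c_j,b_j\in\mathbb R,\ \gamma_j\in\mathbb R^d,\tag{1.1}$$

and $\mathcal N_K(\beta)$ for the subclass with $|\gamma_j|_1\le\beta$, $|b_j|\le\beta$ and $|c_j|\le e^\beta$. For $s,L>0$ let $\mathcal B^s(L)$ consist of the real functions on $Q$ of the form

$$f(z)=\int e^{i\omega\cdot z}\,d\nu(\omega),\qquad \int(1+|\omega|_1)^s\,d|\nu|(\omega)\le L,\tag{1.2}$$

where $\nu$ is a complex measure. Barron's class is the case $s=1$. (His original condition bounds only $\int|\omega|_1\,d|\nu|$. Together with a bound on $f(0)$ it gives (1.2) with another constant, after the part $|\omega|_1\le1$ is multiplied by a smooth cutoff function.)

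Barron (1993) proved the $L^2$-approximation rate $K^{-1/2}$ for this class. Makovoz (1996) improved it to $K^{-1/2-1/(2d)}$. Lower bounds with the exponent $\frac12+\frac1d$, for nets with restricted coefficients, go back to Barron (1992) and Makovoz (1996). Both upper bounds are obtained by embedding the class in a multiple of the symmetric convex hull of half-space indicators. Siegel and Xu (2024) showed that Makovoz's exponent is sharp for that larger set, for nets with bounded coefficients. For Barron's class itself and logistic nodes, Makovoz's exponent has to our knowledge remained the best one; see also the survey of Mukherjee and Talukdar (2026).

The same gap appears in estimation. Barron (1994) obtained the exponent $\frac12$ for the squared error in regression. Döhler and Rüschendorf (2002, section 5.2) considered log-hazard functions with $k=d-1$ covariates. They reached $\frac12+\frac1{4k+14}$ in general and $\frac12+\frac1{4k+6}$ under a density assumption. The latter value corresponds to Makovoz's rate.

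We close both gaps up to logarithmic factors. For $d\ge2$ and $s\ge d/(2d-2)$, and so in particular for $s=1$, we prove

$$\kappa^{-1}(K\log K)^{-\frac12-\frac sd}\ \le\ \sup_{f\in\mathcal B^s(1)}\ \inf_{g\in\mathcal N_K}\|f-g\|_{L^p(Q)}\ \le\ \kappa K^{-\frac12-\frac sd}(\log K)^{\kappa}\tag{1.3}$$

for $K\ge3$ and $1\le p\le\infty$, where $\kappa=\kappa(d,s)$. For log-hazard functions in Barron's class with a known bound and $k\ge1$, this leads to the exponent $\frac12+\frac1{2k+4}$. No density assumption is needed for the upper bound, and for regular designs no estimator has a better exponent.

The exponent in (1.3) is known for sums of $K$ plane waves $e^{i\omega\cdot z}$, that is, for cosine nodes (DeVore and Temlyakov (1995), Siegel and Xu (2022)). Ma and Yang (2026) obtain minimax rates over such classes with deep ReLU nets. The difficulty with one layer of monotone nodes is that the usual construction spends about $R$ nodes on a wave of frequency $R$, and hence $RN$ nodes on $N$ waves. Our main tool shows that, up to logarithmic factors,

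$$RN^{1-1/d}+N$$

nodes suffice. The first term is the length of a short tour through the $N$ frequencies. We turn the tour into a holomorphic curve in $\mathbb C^d$ which also has a real arc. The inner weights of the net are chosen on that arc, and the plane waves are recovered by analytic continuation.

Large weights and cancellation between smooth nodes were used by Mhaskar (1996) to reproduce polynomials. This gives optimal rates in Sobolev classes (see Fu and Wang (2026) for recent results), but only $K^{-s/d}$ in $\mathcal B^s(1)$. Our weights are also very large, so that discretizing the parameters gives no useful entropy bound. Here the approach of Döhler and Rüschendorf (2002) is well suited. It requires only $L^1$-covering numbers, and after truncation these remain of order $\exp(\kappa K\log n)$.

The paper is organized as follows. In section 2 we approximate plane waves by real exponentials. In section 3 we prove (1.3). Section 4 bounds the complexity of the resulting sieves, and section 5 contains the rates for hazard estimation. We end with a summary of what remains open.

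The statistical framework is that of Döhler and Rüschendorf (2002). Let $T$ be a survival time, $C\in[0,1]$ a censoring time and $X\in[0,1]^k$ a covariate vector, with $T$ and $C$ conditionally independent given $X$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{(T\le C)}$. Put $d=k+1$ and $z=(t,x)\in Q$. The conditional log-hazard function $\alpha_0$ is assumed to satisfy $|\alpha_0|\le M$ on $Q$ for a known $M\ge1$. The log-likelihood is

$$L_n(\alpha)=\sum_{j=1}^n\Big(\delta_j\alpha(Y_j,X_j)-\int_0^{Y_j}e^{\alpha(u,X_j)}\,du\Big).$$

With $\overline F_{C|X}$ the conditional survival function of $C$, errors are measured by

$$\|\alpha\|_2^2=\int_Q\overline F_{C|X}\,\alpha^2\,dP^{(T,X)}\ \le\ \|\alpha\|_\infty^2 .\tag{1.4}$$

For $\Lambda(\alpha)=EL_1(\alpha)$, the Kullback–Leibler divergence of one observation is

$$\Lambda(\alpha_0)-\Lambda(\alpha)=\int_Q\overline F_{C|X}\,\big(e^{\alpha-\alpha_0}-1-(\alpha-\alpha_0)\big)\,dP^{(T,X)};\tag{1.5}$$

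see formula (1.4) of their paper.

Throughout, $d\ge2$ and $\|\cdot\|_\infty$ is the supremum norm on $Q$. The letter $\kappa$ denotes positive constants which may change from line to line. They depend only on $d$ and $s$, and in sections 4 and 5 also on $L$ and $M$.

## 2 Approximation of plane waves by real exponentials

Let $\mathbb H=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge-1\}$. We first interpolate Hölder continuous data by a holomorphic Lipschitz function. As in the theory of free interpolation (Dyn'kin (1979)), the interpolation points form a set of Cantor type. We use only $O(\log\log N)$ generations, so that the gaps cost no more than a power of $\log N$.

**Lemma 2.1 (holomorphic interpolation)** *There is an absolute constant $\kappa_0\ge1$ such that for every power of two $N\ge4$ there are real numbers $u_0,\dots,u_{N-1}$ with $|u_j|\le\kappa_0N(\log N)^{\kappa_0}$ and the following property. If $y_0,\dots,y_{N-1}\in\mathbb C$ satisfy*

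$$|y_j-y_{j'}|\le|j-j'|^{1/2},\qquad y_{N-1-j}=\overline{y_j},$$

*then there is a rational function $w$, without poles in $\mathbb H$ and real on $[-1,\infty)$, such that $w(iu_j)=y_j$ for all $j$ and*

$$|w(\zeta)-w(\zeta')|\le\kappa_0(\log N)\min\{|\zeta-\zeta'|,N\},\qquad\zeta,\zeta'\in\mathbb H.\tag{2.1}$$

**Proof:** *Step 1: the points.* Starting from $\log_2N$, iterate the map $\nu\mapsto\lfloor2\nu/3\rfloor$ until $0$ is reached. This gives integers $0=\nu_0<\dots<\nu_p=\log_2N$ with $\nu_{l+1}\le\frac32\nu_l+1$. For $N_l=2^{\nu_l}$ we have

$$N_{l+1}^{1/2}\le2N_l^{3/4},\qquad (3/2)^{p-1}\le\log_2N.\tag{2.2}$$

Put $D=2^{15}$ and $a_l=4D^{2l}N_l$. Write $j=\sum_{l<p}j_lN_l$ with digits $0\le j_l<N_{l+1}/N_l$, and define

$$u_j=\sum_{l<p}\Big(j_l-\frac{N_{l+1}/N_l-1}{2}\Big)Da_l .\tag{2.3}$$

Then $u_{N-1-j}=-u_j$, and the term of index $l$ has modulus at most $a_{l+1}/(2D)$.

A *block of level $l$* is a set $v$ of $N_l$ consecutive indices with common digits $j_l,\dots,j_{p-1}$. Its centre $m_v$ is the sum of the terms of index at least $l$ in (2.3). For blocks $v\ne v'$ of level $l$,

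$$|u_j-m_v|\le a_l/D\quad(j\in v),\qquad |m_v-m_{v'}|\ge Da_l .\tag{2.4}$$

The first inequality follows by summing a geometric series. The second follows by downward induction on $l$. If $v$ and $v'$ lie in the same block of level $l+1$, their centres differ by a nonzero multiple of $Da_l$. Otherwise they differ by at least $Da_{l+1}-a_{l+1}/D\ge Da_l$.

For $l=p$, (2.4) gives $|u_j|\le4D^{2p}N$. By (2.2) this is a bound of the required form.

*Step 2: approximate indicator functions.* For a block $v$ of level $l$ let

$$\phi_v(\zeta)=\frac{a_l}{a_l+\zeta-im_v}.$$

For $\operatorname{Re}\zeta\ge-a_l/2$ we have $|\phi_v|\le2$ and $|1-\phi_v|\le1$. In this half-plane, (2.4) yields

$$\sum_{v\text{ of level }l}|\phi_v(\zeta)|^2\le8+2\sum_{r\ge1}(Dr)^{-2}\le9 .\tag{2.5}$$

On the imaginary axis we also have $|\phi_v|\le1$. If $j\in v$ and $m_{v'}$ is the $r$-th centre of level $l$ above or below $m_v$, then

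$$|1-\phi_v(iu_j)|\le\frac1D,\qquad|\phi_{v'}(iu_j)|\le\frac2{Dr}.\tag{2.6}$$

We sharpen these estimates by composing with

$$P_q(y)=\sum_{r=q+1}^{2q+1}\binom{2q+1}{r}y^r(1-y)^{2q+1-r},\qquad q\ge1 .$$

The binomial coefficients in this sum add up to $4^q$, and $1-P_q(y)=P_q(1-y)$. Suppose that $|1-y|\le1$. Then $|P_q(y)|\le4^q|y|^{q+1}$ if $|y|\le1$, and $|P_q(y)|\le16^q|y|^2$ if $|y|\le2$.

At level $l$ take $q=\lfloor\nu_l/16\rfloor+1$ and set $\Phi_v=P_q\circ\phi_v$. From (2.6) we obtain, for every $j$,

$$\sum_{v\text{ of level }l}\big|\Phi_v(iu_j)-1_{(j\in v)}\big|\le\frac{4^q}{D^{q+1}}+2\cdot4^q\sum_{r\ge1}\Big(\frac2{Dr}\Big)^{q+1}\le\Big(\frac8D\Big)^q\le N_l^{-3/4}.\tag{2.7}$$

From (2.5) we obtain

$$\sum_{v\text{ of level }l}|\Phi_v(\zeta)|\le9\cdot16^q\le144\,N_l^{1/4},\qquad\operatorname{Re}\zeta\ge-a_l/2.\tag{2.8}$$

*Step 3: the interpolant.* For a block $v$ of level $l<p$ let $\hat v$ be the block of level $l+1$ containing it, and put $\Delta_v=y_{\min v}-y_{\min\hat v}$. By (2.2), $|\Delta_v|\le2N_l^{3/4}$. Define

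$$w_l=\sum_{v\text{ of level }l}\Delta_v\Phi_v .$$

By (2.8), $|w_l|\le288N_l$ for $\operatorname{Re}\zeta\ge-a_l/2$. Since $a_l\ge4$, Cauchy's estimate on discs of radius $a_l/4$ gives $|w_l'|\le288D^{-2l}$ on $\mathbb H$.

The increments $\Delta_v$ of the blocks containing $j$ add up to $y_j-y_0$. Hence (2.7) implies

$$\Big|y_j-y_0-\sum_{l<p}w_l(iu_j)\Big|\le2p .$$

We remove this error with the blocks of level $0$. The matrix $\big(\phi_{\{j'\}}(iu_j)^2\big)_{j,j'}$ has unit diagonal. By (2.6) its absolute off-diagonal row sums are at most $\frac12$. Thus there are numbers $|\mu_j|\le4p$ such that

$$\widetilde w=y_0+\sum_{l<p}w_l+\sum_j\mu_j\phi_{\{j\}}^2$$

satisfies $\widetilde w(iu_j)=y_j$ for all $j$. By (2.5) and Cauchy's estimate, the last sum and its derivative are bounded by $36p$ on $\mathbb H$. Therefore

$$|\widetilde w-y_0|\le288N+36p,\qquad|\widetilde w'|\le576+36p\qquad\text{on }\mathbb H .$$

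Since $p\le\log_2N$, the function $\widetilde w$ satisfies (2.1). So does $w(\zeta)=\frac12\big(\widetilde w(\zeta)+\overline{\widetilde w(\bar\zeta)}\big)$, which is real on $[-1,\infty)$. By the symmetry of the points and of the data, $w(iu_j)=y_j$. □

To apply the lemma to arbitrary frequencies we order them along a space-filling curve. This device is familiar from the travelling salesman problem (Platzman and Bartholdi (1989)).

**Lemma 2.2 (a holomorphic tour)** *Let $N\ge3$, $R\ge1$ and $\omega_1,\dots,\omega_N\in[-R,R]^d$, not necessarily distinct. Put*

$$U=\kappa N(\log N)^{\kappa_0},\qquad S=\kappa RN^{-1/d}\log N$$

*with a sufficiently large $\kappa=\kappa(d)\ge1$. There are purely imaginary numbers $\zeta_j$ with $|\zeta_j|\le U$ and a rational map $w$ into $\mathbb C^d$, without poles in $\mathbb H$ and real on $[-1,\infty)$, such that*

$$w(\zeta_j)=i\omega_j,\qquad|w(\zeta)-w(\zeta')|_1\le S\min\{|\zeta-\zeta'|,N\}\quad(\zeta,\zeta'\in\mathbb H).\tag{2.9}$$

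**Proof:** The $d$-dimensional cube is the image of an interval under a map which is Hölder continuous of order $1/d$ (Milne (1980)). Prefix a segment starting at the origin and extend by oddness. This gives an odd map $\Gamma:[-1,1]\to\mathbb R^d$, Hölder continuous of order $1/d$, with $\Gamma([0,1])=[-1,1]^d$.

Let $N'$ be the power of two with $4N\le N'<8N$. Choose $t_j\in[0,1]$ with $R\Gamma(t_j)=\omega_j$. Add the numbers $(j-\frac12)/N$, $1\le j\le N$, and repeat one entry until the list has length $N'/2$. Then adjoin the negatives of all entries and sort. We obtain $\tau_0\le\dots\le\tau_{N'-1}$ with $\tau_{N'-1-j}=-\tau_j$ and $\tau_{j+1}-\tau_j\le1/N$.

With $\sigma=\kappa RN^{-1/d}$ it follows that

$$|R\Gamma(\tau_j)-R\Gamma(\tau_{j'})|_\infty\le\sigma|j-j'|^{1/d}\le\sigma|j-j'|^{1/2},$$

where we used $d\ge2$. Apply Lemma 2.1 to each coordinate of the sequence $iR\Gamma(\tau_j)/\sigma$, and multiply the result by $\sigma$. The interpolation points are the same for all coordinates. □

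We now continue the function $\zeta\mapsto e^{w(\zeta)\cdot z}$ from the real axis to the points $\zeta_j$. The proof combines the classical residue formula for rational interpolation with a damping factor of Carleman's type (see Aizenberg (1993)).

**Theorem 2.3 (simultaneous approximation of plane waves)** *Let $d\ge2$, $N\ge3$, $R\ge1$, $0<\varepsilon\le1/e$ and $\omega_1,\dots,\omega_N\in[-R,R]^d$. Let $m$ be an integer with*

$$m\ge\kappa(\log N)^{\kappa_0+2}\big(RN^{1-1/d}+N\log(1/\varepsilon)\big),\tag{2.10}$$

*where $\kappa=\kappa(d)$ is sufficiently large. Then there are real vectors $\gamma_1,\dots,\gamma_m$ with $|\gamma_l|_1\le m$ and complex numbers $|c_{jl}|\le e^{7m}$ such that*

$$\sup_{z\in Q}\Big|e^{i\omega_j\cdot z}-\sum_{l=1}^mc_{jl}\,e^{\gamma_l\cdot z}\Big|\le\varepsilon,\qquad1\le j\le N.$$

**Proof:** Take $w,\zeta_j,U,S$ from Lemma 2.2 and put

$$\theta=1-\frac1{\log N}\in(0,1),\qquad A=eS\log N .$$

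By (2.10) we have

$$m\ge10U\big(2A+\log(1/\varepsilon)\big),\qquad m\ge dR+SN.\tag{2.11}$$

Let $x_l=U(1+l/m)$ and $\gamma_l=w(x_l)\in\mathbb R^d$ for $1\le l\le m$. Then $|\gamma_l|_1\le|\omega_1|_1+SN\le m$.

The Blaschke product

$$B(\zeta)=\prod_{l=1}^m\frac{\zeta-x_l}{\zeta+2+x_l}$$

has modulus one on $\operatorname{Re}\zeta=-1$ and tends to one at infinity. For $|u|\le U$ and $U\le x\le2U$,

$$\Big|\frac{iu-x}{iu+2+x}\Big|^2=1-\frac{4(x+1)}{u^2+(x+2)^2}\le1-\frac1{5U}.$$

Hence

$$|B(\zeta_j)|\le e^{-m/(10U)}.\tag{2.12}$$

Fix $j$ and write $\xi=\zeta-\zeta_j$. Using the principal branch of the power, define

$$H(\zeta)=\frac2{2+\xi}\exp\big(2^\theta A-A(2+\xi)^\theta\big),$$

so that $H(\zeta_j)=1$. For $\zeta\in\mathbb H$ we have $\operatorname{Re}(2+\xi)\ge1$ and $|2+\xi|\ge|\xi|$. Since $\cos(\theta\pi/2)\ge1-\theta$ and $N^{1-\theta}=e$, it follows that

$$A\operatorname{Re}(2+\xi)^\theta\ge eS|\xi|^\theta\ge S\min\{|\xi|,N\}.$$

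The vector $w(\zeta_j)$ is purely imaginary. Thus (2.9) gives $|e^{w(\zeta)\cdot z}|\le\exp(S\min\{|\xi|,N\})$ for $z\in Q$, and therefore

$$\big|H(\zeta)e^{w(\zeta)\cdot z}\big|\le\frac{2e^{2A}}{|2+\xi|},\qquad\zeta\in\mathbb H,\ z\in Q.\tag{2.13}$$

Apply the residue theorem in $\mathbb H$ to

$$\zeta\mapsto\frac{B(\zeta_j)\,H(\zeta)\,e^{w(\zeta)\cdot z}}{(\zeta-\zeta_j)\,B(\zeta)} .$$

This function is $O(|\zeta|^{-2})$ at infinity and has simple poles at $\zeta_j,x_1,\dots,x_m$. The sum of its residues is $e^{i\omega_j\cdot z}-\sum_lc_{jl}e^{\gamma_l\cdot z}$, where

$$c_{jl}=\frac{B(\zeta_j)H(x_l)}{(\zeta_j-x_l)B'(x_l)}$$

does not depend on $z$. On the boundary line we have $\xi=-1+iy$ and $|\xi|\,|2+\xi|=1+y^2$. By (2.11)–(2.13), the sum of the residues has modulus at most

$$\frac{|B(\zeta_j)|}{2\pi}\int_{\mathbb R}\frac{2e^{2A}}{1+y^2}\,dy\le e^{2A-m/(10U)}\le\varepsilon .$$

It remains to bound the coefficients. We have $|H(x_l)|\le e^{2A}\le e^m$, $|\zeta_j-x_l|\ge U$ and

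$$|B'(x_l)|\ge\frac{(l-1)!\,(m-l)!}{6U(6m)^{m-1}}\ge\frac{(m-1)!}{6U(12m)^{m-1}}\ge\frac1{6U(12e)^m}.$$

Thus $|c_{jl}|\le6(12e^2)^m\le e^{7m}$. □

## 3 Error bounds for logistic nets

For $s>0$ put

$$\varrho=\min\Big\{s,\ \frac12+\frac sd\Big\}.\tag{3.1}$$

Then $\varrho=\frac12+\frac sd$ exactly when $s\ge d/(2d-2)$.

**Theorem 3.1 (upper bound)** *Let $d\ge2$ and $s>0$. For every $K\ge3$ and $f\in\mathcal B^s(1)$ there is a net $g\in\mathcal N_K(\kappa K)$ with*

$$\|f-g\|_\infty\le\kappa K^{-\varrho}(\log K)^\kappa .\tag{3.2}$$

**Proof:** Let $J\ge3$ be an integer. We construct a net with at most $\kappa J(\log J)^{\kappa_0+4}$ nodes and error at most $\kappa J^{-\varrho}\sqrt{\log J}$. The first two steps are standard; compare Siegel and Xu (2022) and Yukich, Stinchcombe, and White (1995).

*Step 1: a Fourier series.* Let $\chi$ be smooth, supported in $(-\pi,\pi)^d$ and equal to one on $Q$. Its Fourier transform decreases rapidly, so

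$$\sum_{\lambda\in\mathbb Z^d}(1+|\lambda|_1)^s|\widehat\chi(\lambda-\omega)|\le\kappa(1+|\omega|_1)^s .$$

Expanding $\chi(z)e^{i\omega\cdot z}$ in a Fourier series and integrating with respect to $\nu$, we get on $Q$

$$f(z)=\sum_{\lambda\in\mathbb Z^d}a_\lambda e^{i\lambda\cdot z},\qquad\sum_\lambda(1+|\lambda|_1)^s|a_\lambda|\le\kappa .$$

Put $R_l=2^lJ^{1/d}$ for $0\le l\le l^*$, where $l^*$ is the last index with $R_l\le J$. Let $f_0$ be the part of the series with $|\lambda|_\infty\le R_0$. It has at most $N_0=3^dJ$ terms. For $l\ge1$ let $f_l$ be the part with $R_{l-1}<|\lambda|_\infty\le R_l$, and let $A_l$ be the sum of the moduli of its coefficients. Then

$$\sum_{l\ge1}R_l^sA_l\le\kappa,\qquad\Big\|f-\sum_{l=0}^{l^*}f_l\Big\|_\infty\le\kappa J^{-s}.\tag{3.3}$$

*Step 2: sampling.* For $l\ge1$ let

$$N_l=\big\lceil3(J/R_l)^{d/(d-1)}\big\rceil\in[3,4J].$$

Blocks with $A_l=0$ are omitted. In the other blocks draw $N_l$ frequencies independently with probabilities $|a_\lambda|/A_l$. Let $g_l$ be the average of the corresponding functions $A_l(a_\lambda/|a_\lambda|)e^{i\lambda\cdot z}$, so that $Eg_l=f_l$.

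Apply Hoeffding's inequality to the real and imaginary parts on a grid of mesh $J^{-2}$ in $Q$. Both $f_l$ and $g_l$ have Lipschitz constant at most $dJA_l$. Hence some realization satisfies

$$\|f_l-g_l\|_\infty\le\kappa A_l\sqrt{(\log J)/N_l}.$$

The function $R\mapsto R^{-s}(R/J)^{d/(2d-2)}$ is monotone. It equals $J^{-1/2-s/d}$ at $R=J^{1/d}$ and $J^{-s}$ at $R=J$. Thus $R_l^{-s}N_l^{-1/2}\le J^{-\varrho}$. With $g_0=f_0$ we conclude from (3.3) that

$$\Big\|f-\sum_{l=0}^{l^*}g_l\Big\|_\infty\le\kappa J^{-\varrho}\sqrt{\log J}.\tag{3.4}$$

The moduli of all coefficients in $\sum_lg_l$ add up to at most $\kappa$.

*Step 3: real exponentials.* For every $l\ge0$ we have $R_lN_l^{1-1/d}\le\kappa J$ and $N_l\le\kappa J$. Theorem 2.3 therefore applies to the frequencies of each $g_l$ with

$$\varepsilon=J^{-\varrho-1},\qquad m=\big\lceil\kappa J(\log J)^{\kappa_0+3}\big\rceil .$$

Replace each wave by its approximation, collect terms and take real parts. We obtain a sum of at most $(l^*+1)m\le m^2$ real terms $ce^{\gamma\cdot z}$ with $|\gamma|_1\le m$ and $|c|\le\kappa e^{7m}$. Its distance from $f$ still satisfies the bound in (3.4).

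*Step 4: logistic nodes.* For real $u$ and $b$,

$$|e^u-e^b\Psi(u-b)|=e^u\Psi(u-b)\le e^{2u-b}.$$

Replace each $e^{\gamma\cdot z}$ by $e^{11m}\Psi(\gamma\cdot z-11m)$. The total additional error is at most $\kappa m^2e^{-2m}\le\kappa J^{-\varrho}$. The resulting net belongs to $\mathcal N_{(l^*+1)m}(\kappa m)$.

For large $K$, choose $J=\lfloor K/(\kappa(\log K)^{\kappa_0+4})\rfloor$ with $\kappa$ so large that $(l^*+1)m\le K$. This gives (3.2). For the remaining $K$, take $g=0$ and enlarge the constant. □

**Remark 3.2 (other nodes)** The logistic function enters only in Step 4. Let $\mathcal F_0$ be any class such that each $e^{\gamma\cdot z}$ is a uniform limit on $Q$ of functions $cf_0+c'$ with $f_0\in\mathcal F_0$. Then (3.2) holds for a constant plus a linear combination of $K$ elements of $\mathcal F_0$, with no claim on the weights.

This covers tanh nodes. It also covers softplus nodes, probit nodes and Gaussian radial basis functions with free centres and widths, because as $b\to\infty$

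$$e^b\log(1+e^{u-b})\to e^u,\qquad\frac{\Phi(u/b-b)}{\Phi(-b)}\to e^u,\qquad e^{b^2|\gamma|_2^2/4}\,e^{-|z/b-b\gamma/2|_2^2}\to e^{\gamma\cdot z}$$

locally uniformly. Here $\Phi$ is the normal distribution function. The argument does not apply to step functions or to ReLU nodes.

For the lower bounds we use the following test functions. Let $0\le\psi\le1$ be smooth, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. For $R\in\mathbb N$, $I=\{0,\dots,R-1\}^d$ and $\tau\in\{-1,1\}^I$ put

$$f_\tau(z)=h\sum_{v\in I}\tau_v\,\psi(Rz-v),\qquad h=c_0R^{-s-d/2}.\tag{3.5}$$

Fix an integer $r>s+d/2$. The derivatives of $f_\tau$ of order $j\le r$ have $L^2$-norm at most $\kappa hR^j$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+|\omega|_1)^s|\widehat f_\tau|\,d\omega\le R^s\Big(\int\big(1+\tfrac{|\omega|_1}R\big)^{2s-2r}d\omega\Big)^{\frac12}\Big(\int\big(1+\tfrac{|\omega|_1}R\big)^{2r}|\widehat f_\tau|^2d\omega\Big)^{\frac12}\le\kappa R^{s+d/2}h .$$

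Hence $f_\tau\in\mathcal B^s(1)$ if $c_0=c_0(d,s)>0$ is small enough.

We also need the theorem of Warren (1968). If $P_1,\dots,P_N$ are real polynomials of degree at most $D$ in $W\le N$ variables, then

$$\#\big\{(1_{(P_j(y)>0)})_{j\le N}:\ y\in\mathbb R^W\big\}\le(4eDN/W)^W .\tag{3.6}$$

The next proof follows the method of Maiorov and Meir (2000) for Sobolev classes. It uses the fact that, on a lattice, a logistic net is rational in suitable parameters (Bartlett and Williamson (1996)).

**Theorem 3.3 (lower bound for arbitrary weights)** *For $s>0$ and $K\ge3$,*

$$\sup_{f\in\mathcal B^s(1)}\ \inf_{g\in\mathcal N_K}\|f-g\|_{L^1(Q)}\ge\kappa^{-1}(K\log K)^{-\frac12-\frac sd}.$$

**Proof:** Let $R=\lceil\kappa_1(K\log K)^{1/d}\rceil$ with a large $\kappa_1=\kappa_1(d)$. Suppose that $g\in\mathcal N_K$ and $\|f_\tau-g\|_{L^1(Q)}\le2^{-d-2}h$. By averaging over $y\in[\frac14,\frac34]^d$ we find a $y$ with

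$$R^{-d}\sum_{v\in I}\big|h\tau_v-g((v+y)/R)\big|\le h/4 .$$

So the sign vector of $\big(g((v+y)/R)\big)_{v\in I}$ differs from $\tau$ in at most $R^d/4$ places. Here zero is given the sign $-1$.

For suitable positive numbers $q_{jl}$,

$$g\Big(\frac{v+y}R\Big)=\sum_{j=1}^K\frac{c_j}{1+q_{j0}\,q_{j1}^{v_1}\cdots q_{jd}^{v_d}},\qquad v\in I .$$

Multiplication by the positive common denominator gives a polynomial of degree at most $dKR$ in the $W=(d+2)K$ variables $c_j,q_{jl}$. By (3.6), at most $(4edKR^{d+1})^W$ sign vectors arise from all $g$ and $y$.

By Hoeffding's inequality, a Hamming ball of radius $R^d/4$ contains at most the fraction $e^{-R^d/8}$ of all $\tau$. If $\kappa_1$ is large enough, then $(4edKR^{d+1})^We^{-R^d/8}<1$. Hence some $f_\tau$ has distance at least $2^{-d-2}h$ from $\mathcal N_K$. □

Theorems 3.1 and 3.3 together prove (1.3).

## 4 Structural risk minimization

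For a class $\mathcal F$ of functions on $Q$ let

$$\mathcal C_n(\mathcal F)=6\sup_\mu N\big(1/n,\mathcal F,d_{L^1(\mu)}\big)^2,$$

where $N$ denotes the covering number and $\mu$ ranges over the probability measures on $Q$. This majorizes the complexity defined in (3.1) of Döhler and Rüschendorf (2002). Their Theorem 4.1 therefore gives the following result. Admissibility is a measurability condition. It holds for classes that depend continuously, in the supremum norm, on a parameter in a compact Euclidean set.

**Theorem 4.1 (Döhler and Rüschendorf (2002))** *There is a constant $\kappa(M)$ with the following property. Let $\|\alpha_0\|_\infty\le M$ and $n\ge2$. Let $\mathcal F_{n,K}$, $1\le K\le n$, be admissible classes of functions $Q\to[-M,M]$, with deterministic penalties*

$$\operatorname{pen}_n(K)\ge\kappa(M)\,\frac{\log\mathcal C_n(\mathcal F_{n,K})}n .$$

*If $(K_n^*,\alpha_n^*)$ maximizes $\frac1nL_n(\alpha)-\operatorname{pen}_n(K)$ over $K\le n$ and $\alpha\in\mathcal F_{n,K}$, then*

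$$E\|\alpha_n^*-\alpha_0\|_2^2\le\kappa(M)\Big[\min_{K\le n}\Big(\operatorname{pen}_n(K)+\inf_{\alpha\in\mathcal F_{n,K}}\|\alpha-\alpha_0\|_2^2\Big)+\frac{1+\log n}n\Big].$$

In that paper net sieves are kept bounded by a constraint on $\sum_j|c_j|$. We use instead the truncation $T_Mu=\max\{-M,\min\{u,M\}\}$, which is applied there to splines, and define

$$\mathcal F_{n,K}=\{T_M\circ g:\ g\in\mathcal N_K(n^2)\}.\tag{4.1}$$

These classes are admissible, and $L_n$ attains its maximum on each of them. Although output weights up to $e^{n^2}$ are allowed, each node contributes only $O(\log n)$ to the entropy. We show this by the parameter counting argument of Goldberg and Jerrum (1995).

**Lemma 4.2** *For all sufficiently large $n$ and $1\le K\le n$,*

$$\log\mathcal C_n(\mathcal F_{n,K})\le\kappa K\log n .$$

**Proof:** All arguments of $\Psi$ in (4.1) lie in $[-2n^2,2n^2]$. The function $\Psi$ is holomorphic and bounded by one in the strip $|\operatorname{Im}u|\le\pi/2$. This strip contains the Bernstein ellipse of the interval with parameter $r=1+1/(2n^2)$. By Bernstein's theorem (Trefethen (2013, Theorem 8.2)), there is a polynomial of degree $n^5$ whose distance from $\Psi$ on the interval is at most

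$$\frac{2r^{-n^5}}{r-1}\le4n^2e^{-n^3/4}.$$

Let $\mathcal G$ be the class obtained from (4.1) by substituting this polynomial for $\Psi$. For large $n$, each element of $\mathcal F_{n,K}$ is within uniform distance $4n^3e^{n^2-n^3/4}\le1/(4n)$ of $\mathcal G$.

Before truncation, the value of a modified net at a fixed point is a polynomial of degree at most $n^5+1$ in its $W=(d+2)K$ parameters. If the subgraphs of these nets shatter $N\ge W$ points, then (3.6) gives

$$2^N\le\big(4e(n^5+1)N/W\big)^W,$$

and hence $N\le\kappa K\log n$. Composition with the monotone map $T_M$ does not increase the number of points that can be shattered. So $\mathcal G$ is a VC-subgraph class of index $V\le\kappa K\log n$.

By Theorem 2.6.7 of van der Vaart and Wellner (1996),

$$N\big(1/(4n),\mathcal G,d_{L^1(\mu)}\big)\le\kappa V(16e)^V(4nM)^{V-1}$$

for every $\mu$. The same centres cover $\mathcal F_{n,K}$ at radius $1/(2n)$. They can be replaced by centres in $\mathcal F_{n,K}$ at radius $1/n$. □

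## 5 Adaptive net estimates for the conditional log-hazard function

Let $\alpha_n^*$ be the estimator of Theorem 4.1 for the sieves (4.1) and the penalty

$$\operatorname{pen}_n(K)=\frac{K(\log n)^2}{n}.$$

It depends on $M$, but not on $s$, on $L$ or on the distribution of $(X,C)$. Write $\mathcal B^s(L,M)=\{\alpha\in\mathcal B^s(L):\|\alpha\|_\infty\le M\}$.

**Theorem 5.1 (unknown Fourier moment, adaptation)** *Let $k\ge1$, $d=k+1$ and $s,L>0$, and let $\varrho$ be as in (3.1). For all sufficiently large $n$, uniformly over the distributions of $(X,C)$,*

$$\sup_{\alpha_0\in\mathcal B^s(L,M)}E\|\alpha_n^*-\alpha_0\|_2^2\le\kappa\,n^{-\frac{2\varrho}{2\varrho+1}}(\log n)^\kappa .\tag{5.1}$$

*The same bound holds for $E|\Lambda(\alpha_n^*)-\Lambda(\alpha_0)|$. If $s\ge d/(2d-2)$, the exponent is*

$$\frac{2\varrho}{2\varrho+1}=\frac{d+2s}{2d+2s}.$$

**Proof:** By Lemma 4.2 the penalty satisfies the condition of Theorem 4.1 for large $n$. Take $K=\lceil n^{1/(2\varrho+1)}\rceil\le n$ and apply Theorem 3.1 to $\alpha_0/L$. For large $n$ the resulting net $g$ satisfies $Lg\in\mathcal N_K(n^2)$. Truncation does not increase its distance from $\alpha_0$. Hence, by (1.4),

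$$\inf_{\alpha\in\mathcal F_{n,K}}\|\alpha-\alpha_0\|_2^2\le\kappa K^{-2\varrho}(\log n)^\kappa .$$

Theorem 4.1 now gives (5.1). The statement for $\Lambda$ follows from (1.5), since $0\le e^y-1-y\le\kappa y^2$ for $|y|\le2M$. □

The matching lower bound follows by the usual hypercube argument.

**Theorem 5.2 (minimax lower bound)** *Fix a distribution of $(X,C)$ such that $X$ has a density on $[0,1]^k$ bounded away from zero and infinity, and $P(C=1\mid X)$ is bounded away from zero. Then for all $s,L>0$,*

$$\liminf_{n\to\infty}\ n^{\frac{d+2s}{2d+2s}}\ \inf_{\widehat\alpha_n}\ \sup_{\alpha_0\in\mathcal B^s(L,M)}E\|\widehat\alpha_n-\alpha_0\|_2^2>0,$$

*where the infimum is over all estimators.*

**Proof:** In this proof the constants may also depend on the distribution of $(X,C)$. For $|\alpha_0|\le M$, the conditional density of $T$ on $[0,1]$ lies between $e^{-M-e^M}$ and $e^M$. Hence $\|\cdot\|_2$ is equivalent to the norm of $L^2(Q)$, uniformly in $\alpha_0$.

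Let $R=\lceil n^{1/(2s+2d)}\rceil$ and $\alpha_\tau=\min\{L,M\}f_\tau$, with $f_\tau$ from (3.5). These functions belong to $\mathcal B^s(L,M)$. If $\tau$ and $\tau'$ differ in one coordinate, (1.5) bounds the Kullback–Leibler divergence of the two sample distributions by

$$\kappa nh^2R^{-d}=\kappa c_0^2\,nR^{-2s-2d}\le\kappa .$$

By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), every estimator of $\tau$ has maximal expected Hamming loss at least $R^d/\kappa$.

Given $\widehat\alpha_n$, choose in each of the $R^d$ cubes the sign that fits best in $L^2$. Each wrong sign contributes at least $h^2R^{-d}/\kappa$ to $\|\widehat\alpha_n-\alpha_\tau\|_2^2$. The maximal risk is therefore at least $h^2/\kappa$, which is of order $n^{-(d+2s)/(2d+2s)}$. □

**Remark 5.3 (Barron's class)** For $s=1$ and $k\ge1$, (5.1) reads

$$E\|\alpha_n^*-\alpha_0\|_2^2=O\Big(\frac{(\log n)^\kappa}{n^{\frac12+\frac1{2k+4}}}\Big).$$

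This improves the exponents in (5.28) and (5.30) of Döhler and Rüschendorf (2002) under their Fourier condition (5.29). With one covariate, their exponents are $5/9$ in general and $3/5$ under the density assumption. The present exponent is $2/3$, and by Theorem 5.2 it cannot be improved.

## Résumé

In two or more variables, one hidden layer of logistic nodes with free weights approximates Barron's class with the exponent $\frac12+\frac1d$, and no larger exponent is possible. For log-hazard functions in this class with a known bound, complexity regularized maximum likelihood over truncated nets attains the minimax exponent under regular designs. The same upper bound holds for all designs. These conclusions extend to Fourier moments of order $s\ge d/(2d-2)$, with approximation exponent $\frac12+\frac sd$.

The powers of the logarithm in our upper bounds are large, and the exact logarithmic order remains open. For $s<d/(2d-2)$ our upper and lower exponents differ, and the case $d=1$ is not covered. The construction uses exponentially large output weights. We have not shown that weights of this size are necessary, and we make no claim about computing the estimator.
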